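# Tuning-Free Stochastic Convex Optimization Under a Known Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex risk from $T$ stochastic first-order queries when neither the distance $D$ to a solution nor the second moment $G^2$ of the subgradients is known. Existing lower bounds show that no method can then approach the rate of a tuned one. We prove that, for nonnegative losses, one number removes this obstruction: any attainable value $S$ of the risk, such as the optimal value. Given only $S$, $T$, and $\delta$, our method returns, with probability $1-\delta$, a point whose risk exceeds $S$ by at most a constant multiple of $GD\sqrt{\ell/T}+\min\{S,\sigma\sqrt{\ell/T}+S\ell/T\}$. Here $\ell=\ln(1/\delta)$, and $\sigma^2$ is the unknown variance of the loss at the solution. There are no other logarithmic factors, and the subgradients may be heavy tailed. We prove a matching lower bound in every parameter regime. When $G$ is known, we also remove the logarithmic price of an unknown distance from the expected error.

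## 1. Introduction

This paper studies the minimization of a convex risk

$$F(x)\triangleq\mathbb{E}f(x;z)$$

over a closed convex set $\mathcal X\subset\mathbb R^d$ that contains the origin and may be unbounded. A method makes $T$ queries. Each query at a point $x$ draws a fresh example $z$ and returns the loss $f(x;z)$ and a subgradient $g(x;z)$.

The usual approach fixes a radius $r$, or an equivalent step size, and solves

$$\text{Problem (A):}\quad \text{Minimize}_{x\in\mathcal X}\ F(x)\quad\text{subject to }\|x\|\le r.$$

Suppose that a minimizer of $F$ has norm $D$ and that $\mathbb E\|g(x;z)\|^2\le G^2$. A method tuned to $D$ and $G$ has error of order $GD\sqrt{\ln(1/\delta)/T}$ with probability $1-\delta$. However, the right radius cannot be learned from the data. An example too rare to appear in the sample may have an enormous loss at every distant point, so a method can never be sure that moving is safe. Carmon and Hinder [5] show that the resulting loss of accuracy is polynomial in the uncertainty about $D$ and $G$. Attia and Koren [2] and Khaled and Jin [12] prove related impossibility results.

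A different formulation prescribes the risk instead of the radius:

$$\text{Problem (B):}\quad \text{Minimize}_{x\in\mathcal X}\ \|x\|\quad\text{subject to }F(x)\le S.$$

The level $S$ has a direct meaning. It may be the noise variance in a regression model or a performance target that is known to be attainable. For exact oracles, the step size of Polyak [23] shows that the optimal value replaces both $D$ and $G$. The stochastic versions that retain this guarantee need the loss of *every example* at the solution. To our knowledge, it has been unknown whether the single number $S$ suffices. We answer this question as follows.

1. We give a method whose only inputs are $S$, $T$, and $\delta$. Suppose that the losses are nonnegative, and let $u$ be any point with $F(u)\le S$. Put $D=\|u\|$, $\sigma^2=\operatorname{Var}f(u;z)$, and $\ell=\ln(1/\delta)$. With probability at least $1-\delta$, the output satisfies $\|\hat x\|\le 2D$ and
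$$F(\hat x)\le S+C\left(GD\sqrt{\frac{\ell}{T}}+\min\left\{S,\ \sigma\sqrt{\frac{\ell}{T}}+\frac{S\ell}{T}\right\}\right),\tag{1}$$
where $C$ is an absolute constant. The moment bound $G$ needs to hold only within distance $2D$ of the origin.

2. We prove that (1), capped at the trivial bound of order $GD$, is optimal up to a constant for all values of the parameters. The first term is the error of a tuned method. The second is therefore the exact cost of exchanging $D$ and $G$ for $S$. The lower bound applies even to methods that see the sampled loss functions in full.

3. We show that the result fails if $S$ is withheld, if the losses may be negative, or if a bound in expectation is required.

4. When $G$ is also supplied, we obtain expected error $C(GD+\sigma)/\sqrt T$ for losses of either sign. This bound is robust to errors in $S$ in both directions.

### 1.1. Literature Review

The first related literature is parameter-free optimization. With a known gradient bound, coin betting (Orabona and Pál [20]) adapts to $D$ at a logarithmic cost, and the method of Carmon and Hinder [4] does so at a doubly logarithmic cost with high probability. When $D$ is known within a factor $\varrho$, Carmon and Hinder [5] prove that a factor of order $\sqrt{\ln\varrho}$ is necessary in expectation. They also prove that first-order methods lose $\sqrt{\ln\ln\varrho}$ at constant confidence. Lawrence et al. [15] avoid the latter factor with full access to the samples and a known Lipschitz constant.

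When both parameters are unknown, the existing positive results change the guarantee or the model. The regret bound of Cutkosky and Mhammedi [7] contains terms that grow separately in $D$ and in the largest gradient. Attia and Koren [2] use function values whose noise is bounded uniformly over the domain. Kreisler et al. [13] use clipping of model outputs. In our setting, the noise in the values may be heavy tailed and grow with $\|x\|$, and the output is judged by the original loss.

The second related literature concerns stochastic Polyak steps. The method of Loizou et al. [17] converges to a neighborhood of the optimum unless the model interpolates. The convex guarantees of Orvieto et al. [21] and Jiang and Stich [11] reach the optimum but assume bounded iterates or a bounded domain. Gower et al. [9] obtain the rate $GD/\sqrt T$ without tuning when $f(u;z)$ is supplied with each example. We require only an upper bound on the mean of this quantity.

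Several ingredients of our method have precedents. Problem (B) is the discrepancy principle of Morozov [18]. In spline regression, Lim [16, section 6.2] solves the error-constrained problem to obtain the bound for the roughness-constrained one, and our two stages come in the same order. Deterministic lower bounds on the radius appear in Aravkin et al. [1] and Defazio and Mishchenko [8]. Lan et al. [14] certify stochastic solutions by averaging linear minorants, with known noise constants. We estimate risk differences from a subgradient at a random point of a segment, as in Zhang et al. [25]. The truncation level in Lemma 1 comes from the theory of self-normalized sums (Hahn et al. [10]). The clipping rule in Section 4 combines ideas of Cutkosky [6] and van Erven et al. [24]. Theorem 4 discards a learner that violates its own regret bound, as in Pacchiano et al. [22].

The main new step is a test of the radius that is valid without any knowledge of the moments. Its cost decreases geometrically at small radii, which eliminates the logarithmic factors.

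### 1.2. Organization of This Paper

Section 2 fixes notation. Section 3 converts a risk level into a radius, and Section 4 solves Problem (A) with unknown moments. The main theorems appear in Section 5, two examples in Section 6, and open questions in Section 7. All proofs are in Appendices A and B.

## 2. Definitions and Preliminaries

The functions $f$ and $g$ are jointly measurable, and

$$f(y;z)\ge f(x;z)+\langle g(x;z),y-x\rangle\qquad\text{for all }x,y\in\mathcal X.$$

Along a segment, $f(\cdot\,;z)$ is therefore convex and Lipschitz, so

$$f(x;z)-f(y;z)=\int_0^1\langle g(y+\theta(x-y);z),x-y\rangle\,d\theta.\tag{2}$$

On any convex set where $\mathbb E\|g(x;z)\|^2\le G^2$, Jensen's inequality gives

$$\mathbb E\,(f(x;z)-f(y;z))^2\le G^2\|x-y\|^2.\tag{3}$$

If $F$ is finite at one point of such a set, then it is $G$-Lipschitz there, with subgradient $\gamma(x)\triangleq\mathbb Eg(x;z)$.

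Let $B_r=\{x\in\mathcal X:\|x\|\le r\}$, and let $\Psi(r)=\inf_{x\in B_r}F(x)$ be the value of Problem (A). The function $\Psi$ is nonincreasing.

By *adaptive descent on $B_r$* with vectors $v_1,v_2,\cdots$, we mean the iteration

$$x_1=0,\qquad x_{t+1}=\Pi_{B_r}\Big(x_t-\sqrt2\,r\,v_t\Big/\big(\textstyle\sum_{s\le t}\|v_s\|^2\big)^{1/2}\Big),$$

where $\Pi$ denotes projection and $0/0=0$. We use its standard regret bound (see Orabona [19]): for every sequence of vectors, every $m$, and every $y\in B_r$,

$$\sum_{t=1}^m\langle v_t,x_t-y\rangle\le 3r\Big(\sum_{t=1}^m\|v_t\|^2\Big)^{1/2}.\tag{4}$$

Unless stated otherwise, $v_t$ is the subgradient returned by a query at $x_t$.

For numbers or vectors $Y_1,\cdots,Y_m$, we write

$$\bar Y=\frac1m\sum_{i=1}^mY_i,\qquad Q_Y=\Big(\frac1m\sum_{i=1}^m\|Y_i\|^2\Big)^{1/2},\qquad p_m=\frac{160}{m}.$$

Throughout, $0<\delta\le1/16$ and $\ell=\ln(1/\delta)$. The symbols $C,C_1,C_2$, and $K$ denote positive absolute constants.

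## 3. From a Risk Level to a Radius

In this section, we find a radius $r\le 2D$ at which $\Psi(r)$ is at most slightly above $S$. We work under the following assumption. None of $u$, $D$, $\sigma$, and $G$ is available to the method.

**Assumption 1.**

i. *$f(x;z)\ge0$ for all $x$ and $z$.*

ii. *A point $u\in\mathcal X$ satisfies $F(u)\le S$. We put $D=\|u\|$ and $\sigma^2=\operatorname{Var}f(u;z)\in[0,\infty]$.*

iii. *$\mathbb E\|g(x;z)\|^2\le G^2<\infty$ for all $x\in B_{2D}$.*

Without known moments, there are no nontrivial confidence intervals for a mean (Bahadur and Savage [3]). The usual interval does, however, cover the mean that remains after a rare event is deleted.

**Lemma 1.** *Let $Y_1,\cdots,Y_m$ be independent copies of a real random variable $Y$. There is a number $\tau\ge0$, depending only on $m$ and the law of $Y$, such that $\mathbb P(|Y|>\tau)\le p_m$ and the following holds for $Y^\circ=Y\mathbf 1\{|Y|\le\tau\}$. With probability at least $31/32$ over the sample,*

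$$\mathbb E(Y^\circ)^2\le2Q_Y^2\quad\text{and}\quad\big|\mathbb E[Y^\circ\mathbf 1_A]-\bar Y\big|\le Q_Y\Big(3\sqrt{p_m}+\sqrt{2\mathbb P(A^c)}\Big)$$

*for every event $A$ on the probability space of $Y$.*

This weaker statement is enough for Problem (B). Deleting examples cannot increase a nonnegative loss, so $u$ remains essentially feasible.

**The pilot.** Let $n=2^J$. Query the origin $n$ times, and record $a_i=f(0;z_i)-S$ and $b_i=\|g(0;z_i)\|$. Define

$$\Delta=\bar a-5Q_a\sqrt{p_n}-2Sp_n.$$

This is a conservative estimate of the decrease needed to reach $S$. Loss values are used nowhere else. For the analysis, put

$$h(z)=f(u;z)-f(0;z),\qquad b(z)=\|g(0;z)\|,\qquad \varepsilon_n=\frac{GD}{\sqrt n}+\min\Big\{S,\frac{\sigma}{\sqrt n}+\frac Sn\Big\}.$$

**Lemma 2.** *Let Assumption 1 hold.*

i. *There is a nonrandom set $\mathcal Z$ of examples with $\mathbb P(z\notin\mathcal Z)\le2p_n$ such that, with probability at least $15/16$,*
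$$\mathbb E[h\mathbf 1_{\mathcal Z}]\le-\Delta,\qquad\mathbb E[b^2\mathbf 1_{\mathcal Z}]\le2Q_b^2,\qquad\Delta\le2DQ_b.\tag{5}$$

ii. *If $F(0)>S$, then with probability at least $15/16$,*
$$\Delta\ge F(0)-S-C_1\varepsilon_n,\qquad Q_b\le6G.\tag{6}$$

**The test.** For $r>0$ and $1\le m\le n$, $\mathrm{Test}(r,m)$ uses $3m$ new queries.

1. Run adaptive descent on $B_r$ for $m$ steps, with query points $x_1,\cdots,x_m$.
2. Independently for $1\le i\le m$, draw $X_i$ uniformly from this list and $\theta_i$ uniformly from $[0,1]$. Query at $\theta_iX_i$, and let $\xi_i$ be the inner product of the returned subgradient with $X_i$.
3. Independently for $1\le i\le m$, draw $X_i'$ uniformly from the list. Query at $X_i'$ to obtain a subgradient $g_i$, and put $\eta_i(y)=\langle g_i,y-X_i'\rangle$.

The test *rejects* the radius $r$ if

$$\bar\xi+\min_{y\in B_r}\bar\eta(y)>-\Delta+12\,(Q_\xi+rQ_g+rQ_b)\sqrt{p_m}.\tag{7}$$

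The left side estimates a lower bound on $\Psi(r)-F(0)$.

**Proposition 1.** *Let Assumption 1 hold, condition on the pilot, and let $0<r\le2D$.*

i. *If (5) holds and $r\ge D$, then $\mathrm{Test}(r,m)$ rejects with probability at most $1/16$.*

ii. *If (6) holds and $\Psi(r)-S>C_1\varepsilon_n+C_2Gr/\sqrt m$, then it rejects with probability at least $15/16$.*

The only term in part (ii) that depends on $m$ is proportional to $r$. Small radii can thus be rejected by short tests, and the noise in the loss values is paid for only once.

**The search.** Run the pilot. If $\Delta\le0$ or $Q_b=0$, return $0$. Otherwise, start from $r=\Delta/(2Q_b)$ and proceed as follows.

1. At the current radius, carry out rounds $j=J,J-1,\cdots,0$. Round $j$ consists of $j+5$ independent runs of $\mathrm{Test}(r,n2^{-j})$.
2. If at least half of the tests in a round reject, double $r$ and restart from round $J$.
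3. Once the tests have used $n$ queries in total, stop and return the current radius.

The search uses at most $2n$ queries.

**Proposition 2.** *Under Assumption 1, with probability at least $3/4$, the search returns a radius in the interval*

$$I_n=\{r\in[0,2D]:\Psi(r)\le S+K\varepsilon_n\}.$$

## 4. Solving Problem (A) with Unknown Moments

We next need a high-probability solver for Problem (A) that does not know $G$. Fix integers $k,N\ge1$. *Clipped descent* is adaptive descent on $B_r$ with the following vectors $v_t$. Let $g_t$ be the subgradient returned at $x_t$. Let $c_t$ be the $3k$th largest of $\|g_1\|,\cdots,\|g_{t-1}\|$, with $c_t=0$ when $t\le 3k$. Then $v_t$ is the projection of $g_t$ onto the ball of radius $c_t$. The output is $\hat x=N^{-1}\sum_{t\le N}x_t$.

**Proposition 3.** *Suppose that $F$ is finite and $\mathbb E\|g(x;z)\|^2\le G^2$ on $B_r$. With probability at least $1-2e^{-k}$, clipped descent satisfies*

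$$F(\hat x)\le\Psi(r)+18\,Gr\sqrt{k/N}.$$

We can now state the complete method.

**Algorithm 1.** The inputs are $S$, $T$, and $\delta$. Put $k=\lceil\ln(3/\delta)\rceil$. If $T<36k$, return $0$. Otherwise, do the following.

1. Let $n$ be the largest power of two not exceeding $T/(36k)$.
2. Run the search of Section 3 independently $8k+1$ times, and let $\hat r$ be the median of the returned radii.
3. Return the output of clipped descent on $B_{\hat r}$ with $N=\lfloor T/2\rfloor$.

The algorithm makes at most $T$ queries. Its main further costs are at most one projection per query and one linear minimization per test.

## 5. Rates of Convergence and Their Optimality

For fixed $S$, $T$, and $\delta$, define

$$\Phi(W,\sigma)=\min\left\{W,\ W\sqrt{\frac\ell T}+\min\Big\{S,\ \sigma\sqrt{\frac\ell T}+\frac{S\ell}{T}\Big\}\right\}.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

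$$\|\hat x\|\le2D\qquad\text{and}\qquad F(\hat x)\le S+C\,\Phi(GD,\sigma).$$

**Remark 1.** Theorem 1 applies to each $u$ with $F(u)\le S$. When $S=\min F$, it bounds the excess risk. When $u$ solves Problem (B), it says that $\hat x$ is nearly feasible and has at most twice the optimal norm. By (3), $\sigma^2$ may be replaced by $\operatorname{Var}f(0;z)$ at the cost of changing $C$.

The next two theorems are lower bounds. In both, $\mathcal X=\mathbb R$, the point $u$ minimizes $F$, and $G^2=\sup_{x\in\mathbb R}\mathbb Eg(x;z)^2<\infty$. A method may be randomized and may inspect its $T$ sampled functions in full.

**Theorem 2.** *Fix $S\ge0$, $T$, and $\delta$. Suppose that a method and a function $R:[0,\infty)^2\to[0,\infty)$ satisfy*

$$\mathbb P\big(F(\hat x)-S\le R(W,\sigma)\big)\ge1-\delta$$

*for all $W,\sigma\ge0$ and all problems with nonnegative losses, $\min F=S$, $G|u|\le W$, and $\operatorname{Var}f(u;z)\le\sigma^2$. Then*

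$$R(W,\sigma)\ge\Phi(W,\sigma)/20\qquad\text{for all }W,\sigma\ge0.$$

Theorems 1 and 2 identify $\Phi$ as the best possible guarantee in terms of $GD$, $\sigma$, and $S$. The optimality is pointwise: a method cannot gain at some parameter values by accepting a worse finite guarantee at others.

Returning the origin always gives excess risk at most $GD$. If any one of three features of Theorem 1 is changed, even a constant-factor improvement on this bound becomes impossible.

**Theorem 3.** *Fix $T$, $\delta$, and any finite nonnegative function $M$. Write $F^*=\min F$, $D=|u|$, and $\sigma^2=\operatorname{Var}f(u;z)$. In none of the following settings can a method guarantee*

$$F(\hat x)-F^*\le GD/4+M(\sigma,F^*):\tag{8}$$

i. *with probability $1-\delta$, when the losses are nonnegative and $F^*$ is not supplied;*

ii. *with probability $1-\delta$, when $F^*$ is supplied and the losses may be negative;*

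iii. *in expectation, when $F^*$ is supplied and the losses are nonnegative.*

The last two obstructions disappear when $G$ is known.

**Assumption 2.** *$\mathbb Ef(0;z)^2<\infty$, and a number $G>0$ is supplied such that $\mathbb E\|g(x;z)\|^2\le G^2$ for all $x\in\mathcal X$. The losses may have either sign, and $S\in\mathbb R$ is arbitrary.*

**Algorithm 2.** Let $T\ge3$ and $n=\lfloor T/3\rfloor$. Query the origin $n$ times, and let $\Delta_0$ be the mean loss minus $S$. If $\Delta_0\le0$, return $0$. Otherwise, put $r=\Delta_0/G$ and perform $n$ steps, grouped into epochs.

1. Each epoch runs a fresh copy of adaptive descent on $B_r$.
2. At step $t$, make a second query at $\theta_tx_t$, with $\theta_t$ uniform on $[0,1]$. Let $\xi_t$ be the inner product of the returned subgradient with $x_t$.
3. When the sum of $\xi_t+\Delta_0$ over the current epoch exceeds $22Gr\sqrt n$, end the epoch and double $r$.

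Return the average of $x_1,\cdots,x_n$.

**Theorem 4.** *Under Assumption 2, the output of Algorithm 2 satisfies, for every $u\in\mathcal X$,*

$$\mathbb EF(\hat x)\le S+C\left(\frac{G\|u\|+\sqrt{\operatorname{Var}f(u;z)}}{\sqrt T}+(F(u)-S)_+\right).$$

**Remark 2.** Suppose that the initial gap $F(0)-F^*$ is supplied. Apply Theorem 4 to the losses $f(x;z)-f(0;z)$ with $S=F^*-F(0)$. Algorithm 2 then uses subgradients only, and (3) gives $\mathbb EF(\hat x)-F^*\le CGD/\sqrt T$. Thus this one number removes both the $\sqrt{\ln\varrho}$ and the $\sqrt{\ln\ln\varrho}$ factors of Carmon and Hinder [5].

## 6. Examples

### 6.1. Linear Classification with Heavy-Tailed Features

Let $z=(\phi,y)\in\mathbb R^d\times\{-1,1\}$ and $f(x;z)=\psi(y\langle x,\phi\rangle)$, where $\psi$ is the hinge or the logistic loss. Then $f(0;z)\le1$ is constant, and we may take $G^2=\mathbb E\|\phi\|^2$. By (3), $\sigma\le GD$. For any $u$ with $F(u)\le S\le1$, Theorem 1 gives

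$$F(\hat x)\le S+C\left(\|u\|\sqrt{\frac{\ell\,\mathbb E\|\phi\|^2}{T}}+\frac{\ell}{T}\right)$$

with probability at least $1-\delta$. The method needs no information about the scale or the tails of the features.

### 6.2. Least Squares with a Known Noise Variance

Let $y=\langle u,\phi\rangle+e$, where $e$ is independent of $\phi$ and has mean zero and variance $S$. Let $f(x;z)=(\langle x,\phi\rangle-y)^2$. The subgradients are unbounded on $\mathbb R^d$, but Assumption 1(iii) holds with

$$G^2=36D^2\,\mathbb E\|\phi\|^4+4S\,\mathbb E\|\phi\|^2.$$

When the fourth moments are finite, Theorem 1 bounds the excess risk by

$$C\left(D^2\sqrt{\mathbb E\|\phi\|^4}+\sqrt{\mathbb Ee^4}\right)\sqrt{\ell/T}.$$

The noise variance is the only problem parameter that is supplied.

## 7. Conclusions

An attainable risk level is sufficient for tuning-free stochastic convex optimization, and Theorems 1 and 2 determine the resulting rate. Three questions remain.

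### 7.1. Smooth Risks

For smooth risks, tuned methods replace $G$ by the standard deviation of the subgradients and add a term of order $T^{-2}$. We do not know whether the level alone yields this rate without logarithmic factors.

### 7.2. Levels That May Be Unattainable

Theorem 1 says nothing when $S<\inf F$. By conditioning, it does apply to an upper confidence bound computed from independent data. Theorem 4 tolerates an underestimate but needs $G$. It would be useful to identify weaker information that gives the same robustness.

### 7.3. A Single Recursion

We have not optimized the constants, which are large. A natural goal is a single step-size rule with the guarantee of Algorithm 1.

## Appendix A. Proofs of Lemmas 1 and 2 and Propositions 1–3

**Proof of Lemma 1.** Put $\kappa=160$, so that $p_m=\kappa/m$. It suffices to show that, with probability at least $1-5/\kappa=31/32$,

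$$\mathbb E(Y^\circ)^2\le2Q_Y^2\quad\text{and}\quad|\bar Y-\mathbb EY^\circ|\le3Q_Y\sqrt{p_m}.\tag{A.1}$$

Indeed, the Cauchy–Schwarz inequality then gives $|\mathbb E[Y^\circ\mathbf 1_{A^c}]|\le Q_Y\sqrt{2\mathbb P(A^c)}$ for every $A$.

Case 1. $\mathbb P(Y\ne0)\le p_m$. Take $\tau=0$, so that $Y^\circ=0$. The number of nonzero observations has mean and variance at most $\kappa$. By Chebyshev's inequality, it is at most $2\kappa$ with probability at least $1-1/\kappa$. On this event, the Cauchy–Schwarz inequality gives $|\bar Y|\le Q_Y\sqrt{2p_m}$.

Case 2. $\mathbb P(Y\ne0)>p_m$. The function $\tau\mapsto\mathbb E\min\{Y^2/\tau^2,1\}$ is continuous on $(0,\infty)$, with limits $\mathbb P(Y\ne0)$ and $0$. Choose $\tau$ at which it equals $p_m$. Then

$$\mathbb P(|Y|>\tau)\le p_m\qquad\text{and}\qquad\mathbb E(Y^\circ)^2\le p_m\tau^2.$$

The sum $V=\sum_i\min\{Y_i^2/\tau^2,1\}$ has mean $\kappa$ and variance at most $\kappa$. The sum $\sum_iY_i^\circ$ has variance at most $\kappa\tau^2$. Hence, with probability at least $1-5/\kappa$,

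$$\kappa/2\le V\le3\kappa/2\qquad\text{and}\qquad\Big|\sum_i(Y_i^\circ-\mathbb EY^\circ)\Big|\le\kappa\tau.$$

On this event, $\tau^2V\le mQ_Y^2$ implies $p_m\tau^2\le2Q_Y^2$. This proves the first part of (A.1) and gives $\kappa\tau/m\le Q_Y\sqrt{2p_m}$. At most $V$ observations exceed $\tau$ in absolute value, and they contribute at most $Q_Y\sqrt{3p_m/2}$ to $|\bar Y|$. Because $\sqrt2+\sqrt{3/2}<3$, (A.1) follows. □

**Proof of Lemma 2.** Write $a(z)=f(0;z)-S$.

Step 1. We prove part (i). Apply Lemma 1 to $a$ and to $b$, with thresholds $\tau_a$ and $\tau_b$, and set

$$\mathcal Z=\{z:|a(z)|\le\tau_a,\ b(z)\le\tau_b\}.$$

Then $\mathbb P(\mathcal Z^c)\le2p_n$. With probability at least $15/16$,

$$\mathbb E[a\mathbf 1_{\mathcal Z}]\ge\bar a-5Q_a\sqrt{p_n}\qquad\text{and}\qquad\mathbb E[b^2\mathbf 1_{\mathcal Z}]\le2Q_b^2.$$

Nonnegativity of the loss gives

$$\mathbb E[(f(u;z)-S)\mathbf 1_{\mathcal Z}]\le F(u)-S\,\mathbb P(\mathcal Z)\le2Sp_n.$$

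Because $h=(f(u;z)-S)-a$, we obtain $\mathbb E[h\mathbf 1_{\mathcal Z}]\le-\Delta$. Finally, convexity gives $h\ge-Db$, so $\Delta\le D\,\mathbb E[b\mathbf 1_{\mathcal Z}]\le2DQ_b$.

Step 2. We prove part (ii). Decompose $a=a'+a''$, where

$$a'=f(u;z)-F(u),\qquad a''=F(u)-S-h.$$

The variable $a'$ has mean zero and variance $\sigma^2$, and $\mathbb E|a'|\le2S$. Therefore, both $\mathbb E|\overline{a'}|$ and $\mathbb EQ_{a'}/\sqrt n$ are at most $\min\{2S,\sigma/\sqrt n\}$. Here we used $Q_{a'}/\sqrt n\le n^{-1}\sum_i|a_i'|$.

Because $F(0)>S$, we have $0\le S-F(u)\le GD$. Together with (3), this gives $\mathbb E(a'')^2\le4G^2D^2$. The triangle inequality now yields

$$\mathbb E|\bar a-\mathbb Ea|\le2\varepsilon_n\qquad\text{and}\qquad\mathbb EQ_a/\sqrt n\le2\varepsilon_n.$$

Also, $S/n\le\varepsilon_n$. Thus the right side of

$$F(0)-S-\Delta\le|\bar a-\mathbb Ea|+5Q_a\sqrt{p_n}+2Sp_n$$

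is nonnegative and has mean at most an absolute constant times $\varepsilon_n$. By Markov's inequality, the first part of (6) fails with probability at most $1/32$ for a suitable $C_1$. The second part fails with probability at most $1/36$, because $\mathbb EQ_b^2\le G^2$. □

**Proof of Proposition 1.** Given $x_1,\cdots,x_m$, let $X$, $\theta$, and $z$ be independent, where $X$ is uniform on this list and $\theta$ is uniform on $[0,1]$. Define, using the same example $z$,

$$\xi=\langle g(\theta X;z),X\rangle,\qquad\eta(y)=\langle g(X;z),y-X\rangle.$$

The $\xi_i$'s are independent copies of $\xi$, and the $\eta_i$'s are independent copies of $\eta$. The common $z$ is used only in the analysis. These variables are square integrable because $r\le2D$.

Step 1. We prove part (i), working conditionally on the list. Write $\eta=\eta(u)$. Apply Lemma 1 to $\xi$ and to $\eta$, with thresholds $\tau_\xi$ and $\tau_\eta$. Both conclusions hold with probability at least $15/16$, and we show that the test does not reject on this event.

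Let

$$A=\{z\in\mathcal Z,\ |\eta|\le\tau_\eta\}.$$

Then $\mathbb P(A^c)\le2p_n+p_m\le3p_m$. Because $Q_\eta\le2rQ_g$ and $3+\sqrt6<6$, Lemma 1 gives

$$\bar\xi+\bar\eta(u)\le\mathbb E[\xi^\circ\mathbf 1_A]+\mathbb E[\eta\mathbf 1_A]+6(Q_\xi+2rQ_g)\sqrt{p_m}.\tag{A.2}$$

Monotonicity of subgradients gives $\xi\ge\langle g(0;z),X\rangle\ge-rb(z)$. Hence $\xi^\circ\le\xi+rb\,\mathbf 1\{|\xi|>\tau_\xi\}$. By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E[\xi^\circ\mathbf 1_A]\le\mathbb E[\xi\mathbf 1_A]+rQ_b\sqrt{2p_m}.\tag{A.3}$$

The event $A$ does not depend on $\theta$. We can therefore integrate over $\theta$ using (2) and then apply the subgradient inequality at $X$:

$$\mathbb E[(\xi+\eta)\mathbf 1_A]=\mathbb E\big[(f(X;z)-f(0;z)+\langle g(X;z),u-X\rangle)\mathbf 1_A\big]\le\mathbb E[h\mathbf 1_A].\tag{A.4}$$

Finally, $h\ge-rb$ and (5) imply

$$\mathbb E[h\mathbf 1_A]=\mathbb E[h\mathbf 1_{\mathcal Z}]-\mathbb E\big[h\mathbf 1_{\mathcal Z}\mathbf 1\{|\eta|>\tau_\eta\}\big]\le-\Delta+rQ_b\sqrt{2p_m}.\tag{A.5}$$

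Combining (A.2)–(A.5) gives

$$\bar\xi+\bar\eta(u)\le-\Delta+(6Q_\xi+12rQ_g+3rQ_b)\sqrt{p_m}.$$

Because $u\in B_r$, inequality (7) fails.

Step 2. We prove part (ii). Let $\mathbb E'$ denote expectation given the first stage of the test, and define

$$\Gamma=\max_{y\in B_r}\frac1m\sum_{t=1}^m\langle\gamma(x_t),x_t-y\rangle.$$

Choosing $y$ to minimize $F$ on $B_r$ shows that $\Gamma\ge0$. Let $d_t=\gamma(x_t)-v_t$, where $v_t$ is the subgradient used by adaptive descent. The $d_t$'s are martingale differences with $\mathbb E\|d_t\|^2\le G^2$. By (4),

$$m\Gamma\le3r\Big(\sum_t\|v_t\|^2\Big)^{1/2}+\sum_t\langle d_t,x_t\rangle+r\Big\|\sum_td_t\Big\|.$$

The middle term has mean zero, so $\mathbb E\Gamma\le4Gr/\sqrt m$.

By (2) and the definition of $\Gamma$,

$$\mathbb E'\xi=\frac1m\sum_tF(x_t)-F(0)\ge\Psi(r)-F(0),\qquad\min_{y\in B_r}\mathbb E'\eta(y)=-\Gamma.$$

Consider the nonnegative random variable

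$$U=\Gamma+|\bar\xi-\mathbb E'\xi|+\max_{y\in B_r}|\bar\eta(y)-\mathbb E'\eta(y)|+12(Q_\xi+rQ_g)\sqrt{p_m}.$$

Its second term has mean at most $Gr/\sqrt m$. Its third term is at most $r\|\bar g-\mathbb E'g_1\|$ plus the absolute deviation of the average of the $\langle g_i,X_i'\rangle$'s from its conditional mean. It therefore has mean at most $2Gr/\sqrt m$. Also, $\mathbb EQ_\xi\le Gr$ and $\mathbb EQ_g\le G$. Thus

$$\mathbb EU\le(7+24\sqrt{160})\,Gr/\sqrt m.$$

By Markov's inequality and $Q_b\le6G$, there is an absolute constant $C_2$ such that $U+12rQ_b\sqrt{p_m}\le C_2Gr/\sqrt m$ with probability at least $15/16$. On this event, the left side of (7) minus its right side is at least

$$\Psi(r)-F(0)+\Delta-\frac{C_2Gr}{\sqrt m}\ \ge\ \Psi(r)-S-C_1\varepsilon_n-\frac{C_2Gr}{\sqrt m}\ >\ 0.\qquad\square$$

**Proof of Proposition 2.** Put $K=\max\{2C_1,46C_2,544\}$. Call $r$ *adequate* if $\Psi(r)\le S+K\varepsilon_n$. Every radius above an adequate one is adequate, and so is every $r\ge D$. Write $r_i=2^i\Delta/(2Q_b)$, $i\ge0$, for the radii that the search may visit.

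Given the pilot, we may generate in advance independent outcomes of all the tests that the search could request. This does not change the law of its output. If each test in round $j$ errs with probability at most $1/16$, then at least half of them err with probability at most

$$2^{j+5}\,16^{-(j+5)/2}=2^{-j-5}.\tag{A.6}$$

Step 1. We bound the returned radius from above. Suppose that (5) holds. If $\Delta\le0$, the search returns $0$. If $\Delta>0$, then (5) gives $Q_b>0$ and $0<r_0\le D$. The first $r_i$ that is at least $D$ is then at most $2D$. By Proposition 1(i) and (A.6), this radius is abandoned with probability at most $\sum_{j\ge0}2^{-j-5}=1/16$. Hence, outside an event of probability at most $1/8$, (5) holds and the output is at most $2D$.

Step 2. We assign a round to each inadequate radius. If $0$ is adequate, Step 1 completes the proof. Suppose instead that $F(0)-S>K\varepsilon_n$. Because $F(0)-S\le GD$, we have $GD>0$.

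Assume that (5) and (6) hold. Then $\Delta>K\varepsilon_n/2$ and $0<Q_b\le6G$, so

$$r_0\ge\frac{K\varepsilon_n}{24G}\ge\frac{KD}{24\sqrt n}.$$

Because $K\ge544$, it follows that $nr_i^2/(512D^2)\ge1$ for all $i$.

For each inadequate $r_i$, let $m_i$ be the smallest power of two that is at least $nr_i^2/(512D^2)$. Such a radius is below $D$, so $m_i=n2^{-j_i}$ with $8\le j_i\le J$. The indices $j_i$ are distinct, because doubling the radius multiplies $m_i$ by four. Moreover,

$$C_1\varepsilon_n+\frac{C_2Gr_i}{\sqrt{m_i}}\le\big(C_1+\sqrt{512}\,C_2\big)\varepsilon_n\le K\varepsilon_n<\Psi(r_i)-S.$$

Proposition 1(ii) therefore applies in round $j_i$ at radius $r_i$. By (A.6), outside an event of conditional probability at most $\sum_i2^{-j_i-5}\le1/16$, at least half of the tests reject in every one of these rounds.

Step 3. We check the budget. On the event from Step 2, the number of queries spent at an inadequate radius $r_i$ is at most

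$$3n\sum_{j\ge j_i}(j+5)2^{-j}=6n(j_i+6)2^{-j_i}.$$

The total over all inadequate radii is at most

$$6n\sum_{j\ge8}(j+6)2^{-j}=\frac{90}{128}\,n<n.$$

The search thus passes every inadequate radius before it stops. The total failure probability is at most $1/8+1/16+1/16=1/4$. □

**Proof of Proposition 3.** The claim is trivial if $Gr=0$. Otherwise, put $\tau=G\sqrt{N/k}$. Let $\tilde g_t$ be the projection of $g_t$ onto the ball of radius $\tau$, and let $s_t=\|\tilde g_t\|$. Fix a minimizer $y$ of $F$ on $B_r$, and write $\mathbb E_t$ for expectation given the history before query $t$.

Step 1. We define two events. We have $\mathbb E_t(s_t^2/\tau^2)\le k/N$, and $e^x\le1+2x$ on $[0,1]$. Hence $\mathbb E\exp(\sum_ts_t^2/\tau^2)\le e^{2k}$. With probability at least $1-e^{-k}$,

$$\sum_ts_t^2<3k\tau^2.\tag{A.7}$$

Next, put $w_t=\langle\tilde g_t,x_t-y\rangle/(2r\tau)$. Then $|w_t|\le1$ and $\mathbb E_tw_t^2\le k/N$. The inequality $e^{-w}\le1-w+w^2$ on $[-1,1]$ gives $\mathbb E_t\exp(\mathbb E_tw_t-w_t)\le e^{k/N}$. With probability at least $1-e^{-k}$,

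$$\sum_t(\mathbb E_tw_t-w_t)\le2k.\tag{A.8}$$

Step 2. We compare the two clipping levels. Under (A.7), fewer than $3k$ subgradients have norm at least $\tau$. Thus $c_t<\tau$, and $c_t$ is also the $3k$th largest of $s_1,\cdots,s_{t-1}$, padded with zeros. It follows that

$$\|v_t\|\le s_t\qquad\text{and}\qquad\|\tilde g_t-v_t\|=(s_t-c_t)_+.$$

The last quantity is exactly the increase in the sum of the $3k$ largest entries when $s_t$ is appended to the list. These increases telescope, so

$$\sum_t\|\tilde g_t-v_t\|\le3k\tau.\tag{A.9}$$

Step 3. We sum the errors. The clipping bias satisfies

$$\|\gamma(x_t)-\mathbb E_t\tilde g_t\|\le\mathbb E_t(\|g_t\|-\tau)_+\le G^2/\tau=k\tau/N.$$

Use, in order, this bound, (A.8), (A.9), and (4) with (A.7). We obtain

$$\sum_t\langle\gamma(x_t),x_t-y\rangle\le2rk\tau+4rk\tau+6rk\tau+3r\tau\sqrt{3k}\le18rk\tau.$$

By convexity, $F(\hat x)-F(y)\le18rk\tau/N=18Gr\sqrt{k/N}$. □

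## Appendix B. Proofs of Theorems 1–4

**Proof of Theorem 1.** Because $\delta\le1/16$, we have $\ell\le k\le2\ell$. If $T<36k$, then $F(0)-S\le GD\le6GD\sqrt{k/T}$, and the claim follows.

Otherwise, each search returns a point of the interval $I_n$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the $8k+1$ searches do so with probability at least $1-e^{-k}$. In that case, $\hat r\in I_n$.

Condition on such a value of $\hat r$. Because $\hat r\le2D$, Proposition 3 applies. With total probability at least $1-3e^{-k}\ge1-\delta$, we have $\|\hat x\|\le2D$ and

$$F(\hat x)\le S+K\varepsilon_n+36\,GD\sqrt{k/N}.$$

Since $n>T/(72k)$ and $N\ge T/3$, this proves (1). On the same event, $F(\hat x)\le F(u)+G\|\hat x-u\|\le S+3GD$. The two bounds together give the theorem. □

**Proof of Theorem 2.** We use one family of problems for each part of $\Phi$.

Step 1. Let $p=\min\{1/2,\ell/(8T)\}$. For $s\in\{-1,1\}$, consider the loss

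$$f(x;\zeta)=S+\zeta\,\frac{W}{\sqrt p}\,|x-s|,\qquad\zeta\sim\mathrm{Bernoulli}(p).$$

Here $u=s$, $\min F=S$, $G|u|=W$, and $\operatorname{Var}f(u;\zeta)=0$. Also, $F(x)-S=W\sqrt p\,|x-s|$.

All $T$ sampled losses are constant with probability $(1-p)^T\ge e^{-2pT}\ge\delta^{1/4}$. Given this event, the law of $\hat x$ does not depend on $s$. For one choice of $s$, we then have $|\hat x-s|\ge1$ with conditional probability at least $1/2$. Because $\delta^{1/4}/2>\delta$,

$$R(W,\sigma)\ge W\sqrt p\ge\frac W3\min\Big\{1,\sqrt{\ell/T}\Big\}.\tag{B.1}$$

Step 2. Put

$$w=\frac18\min\Big\{W,\ S,\ \sigma\sqrt{\ell/T}+S\ell/T\Big\}.$$

We will show that $R(W,\sigma)\ge w/2$, and we may assume that $w>0$. Define

$$q=\frac{S^2}{S^2+\sigma^2},\qquad H=\frac Sq,\qquad\alpha=\frac wH,\qquad q'=q-\alpha,$$

and consider the loss

$$f(x;z)=Hz+w(1-x)_+.$$

Let $\mathbb P_q$ and $\mathbb P_{q'}$ refer to runs of the method with $z\sim\mathrm{Bernoulli}(q)$ and $z\sim\mathrm{Bernoulli}(q')$, respectively. Under $\mathbb P_q$, the point $u=1$ is a minimizer, $\min F=S$, $G|u|=w\le W$, and $\operatorname{Var}f(u;z)=H^2q(1-q)=\sigma^2$.

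The definition of $w$ gives

$$\alpha\le\frac q8\qquad\text{and}\qquad\alpha\le\frac14\max\Big\{\sqrt{q(1-q)\ell/T},\ q\ell/T\Big\}.$$

Hence $\alpha^2\le q(1-q+\alpha)\ell/(4T)$. The chi-squared divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(q')$ is therefore

$$\frac{\alpha^2}{q'(1-q')}\le\frac{\ell}{2T}.$$

By the Cauchy–Schwarz inequality, every event $E$ satisfies

$$\mathbb P_q(E)\le\Big(\mathbb P_{q'}(E)\,\big(1+\ell/(2T)\big)^T\Big)^{1/2}\le\delta^{-1/4}\,\mathbb P_{q'}(E)^{1/2}.\tag{B.2}$$

Step 3. We show that $\mathbb P_{q'}(\hat x\ge1/2)\le\delta$. Keep $z\sim\mathrm{Bernoulli}(q')$ and add $\zeta Lx_+$ to the loss, where $\zeta\sim\mathrm{Bernoulli}(\pi)$ is independent of $z$, $0<\pi<1$, and $\pi L\ge w$. The origin now minimizes the risk, with value $Hq'+w=S$. Thus $G|u|=0$, and the variance $\sigma_0^2$ of the loss at the origin does not depend on $L$.

For $x\ge1/2$, the excess risk is at least $\pi L/2-w$, which exceeds $R(0,\sigma_0)$ for large $L$. The assumed guarantee therefore gives $\hat x\ge1/2$ with probability at most $\delta$. With probability $(1-\pi)^T$, the added term never appears in the sample. Hence

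$$(1-\pi)^T\,\mathbb P_{q'}(\hat x\ge1/2)\le\delta.$$

Letting $\pi\downarrow0$ proves the claim.

Step 4. By (B.2), $\mathbb P_q(\hat x\ge1/2)\le\delta^{1/4}\le1/2$. Under $\mathbb P_q$, the excess risk thus exceeds $w/2$ with probability at least $1/2>\delta$, so $R(W,\sigma)\ge w/2$. Together with (B.1), this gives

$$\Phi(W,\sigma)\le W\min\{1,\sqrt{\ell/T}\}+8w\le19R(W,\sigma).\qquad\square$$

**Proof of Theorem 3.** Choose $w>4M(0,1)$, and consider the deterministic loss $f_1(x)=1+w(1-x)_+$. It has $F^*=1$, $GD=w$, and $\sigma=0$, so the right side of (8) is less than $w/2$. A method satisfying (8) must therefore output $\hat x>1/2$ with probability at least $1-\delta$ in cases (i) and (ii), and with positive probability in case (iii).

Now let the loss be $f_1$ with probability $1-p$ and $c+Lx_+$ with probability $p$, where $pL\ge w$. We choose $p$ and $c$ as follows.

- In case (i), $p=1/(2T)$ and $c=0$.
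- In case (ii), $p=1/(2T)$ and $c$ solves $(1-p)(1+w)+pc=1$.
- In case (iii), $p=w/(1+w)$ and $c=0$.

The origin is a minimizer, so $D=0$ and the right side of (8) does not depend on $L$. The losses are nonnegative in cases (i) and (iii), and $F^*=1$ in cases (ii) and (iii).

With probability $(1-p)^T$, the method receives exactly the same information as for the deterministic loss. It therefore outputs $\hat x>1/2$ with probability at least $(1-\delta)/2>\delta$ in cases (i) and (ii). In case (iii), this probability has a positive lower bound that does not depend on $L$. Such an output has excess risk at least $pL/2-w$. Letting $L\to\infty$ contradicts (8) in all three cases. □

**Proof of Theorem 4.** Fix $u$, put $D=\|u\|$, and condition on $\Delta_0$. Define

$$e=|\Delta_0-(F(0)-S)|+(F(u)-S)_+,\qquad r_*=D+e\sqrt n/G.$$

If $\Delta_0\le0$, then $F(\hat x)=F(0)\le S+e$. Assume that $\Delta_0>0$. We have

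$$F(u)-F(0)+\Delta_0\le e.\tag{B.3}$$

In particular, $\Delta_0\le GD+e$, so the initial radius is at most $r_*$. All radii are at most $2^n\Delta_0/G$, so the conditional expectations below are finite.

Step 1. We show that an epoch with radius $r\ge r_*$ triggers a doubling with conditional probability at most $1/8$. By (2), $\mathbb E_t\xi_t=F(x_t)-F(0)$. By convexity, (4), and (B.3), every partial sum within the epoch satisfies

$$\sum_t(\xi_t+\Delta_0)\le\sum_t\mu_t+3r\Big(\sum_t\|v_t\|^2\Big)^{1/2}+ne,$$

where

$$\mu_t=\xi_t-\mathbb E_t\xi_t+\langle\gamma(x_t)-v_t,x_t-u\rangle.$$

The two queries at step $t$ are conditionally independent. Thus the $\mu_t$'s are martingale differences with conditional variance at most $5G^2r^2$. By Doob's maximal inequality, their partial sums ever exceed $9Gr\sqrt n$ with probability at most $5/81<1/16$. By Markov's inequality, the second term ever exceeds $12Gr\sqrt n$ with probability at most $1/16$. Finally, $ne\le Gr\sqrt n$. Outside these two events, the threshold $22Gr\sqrt n$ is never exceeded.

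Step 2. We bound the radii. The first radius in the doubling sequence that is at least $r_*$ is at most $2r_*$, and the earlier radii sum to at most $2r_*$. By Step 1, the expected sum of the radii of all epochs that are started is at most

$$2r_*+2r_*\sum_{i\ge0}(2/8)^i\le5r_*.$$

Step 3. We bound the risk. In an epoch with radius $r$, the sum of $\xi_t+\Delta_0$ without its last term is at most $22Gr\sqrt n$. Because $\Delta_0\le Gr$, the last term is at most $(\sum_t\xi_t^2)^{1/2}+Gr$, where the sum is over the epoch. Given the history at the start of the epoch, this has mean at most $2Gr\sqrt n$. Summing over the epochs and using Step 2 gives

$$\mathbb E\Big[\sum_{t=1}^n(\xi_t+\Delta_0)\,\Big|\,\Delta_0\Big]\le120\,Gr_*\sqrt n.$$

By convexity and $\mathbb E_t\xi_t=F(x_t)-F(0)$,

$$\mathbb E[F(\hat x)\mid\Delta_0]\le F(0)-\Delta_0+\frac{120\,Gr_*}{\sqrt n}\le S+121\Big(\frac{GD}{\sqrt n}+e\Big).$$

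The final bound also holds when $\Delta_0\le0$. By (3),

$$\mathbb Ee\le\frac{\sqrt{\operatorname{Var}f(u;z)}+GD}{\sqrt n}+(F(u)-S)_+.$$

Taking expectations and using $n\ge T/5$ completes the proof. □
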